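# Post-Critical Blow-up of Gradient Descent in Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In rank-1 matrix factorization, gradient descent survives the loss of stability of its minimizers by moving to a period-2 orbit. We prove that this mechanism breaks down in low-rank approximation of large matrices. Consider $n\times n$ targets of bounded norm with an arbitrary limiting singular value distribution, whose right edge is $\sigma_+$. Initialize both factors with independent $\mathcal N(0,\alpha/n)$ entries, for any fixed $\alpha>0$. If the step size satisfies $1<\eta\sigma_+\le1.31$, then at every rank up to a small constant times $n$ the iterates blow up, except with exponentially small probability. For targets without outliers, this interval begins exactly at the stability threshold.

At rank one, in fixed dimension and for vanishing random initialization, we locate the switch from a period-2 orbit to blow-up at $\eta\sigma_2=1$. This holds when $1<\eta\sigma_1<3/\sqrt2-1$ and no singular value equals $1/\eta$. We also show that the constant $1.31$ cannot be raised to $1.6$ for all spectra.

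## 1 Introduction

Given a target $X\in\mathbb R^{m\times n}$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, we study gradient descent (GD) with constant step size $\eta$ on

$$
\mathcal R(A,B)=\tfrac12\|BA^\top-X\|_F^2,\qquad A\in\mathbb R^{n\times r},\quad B\in\mathbb R^{m\times r}.
$$

The balanced minimizers lose linear stability at $\eta=1/\sigma_1$. Since the work of Cohen et al. (2021) on the edge of stability, much attention has gone to explaining why training can remain bounded past such a threshold. In matrix factorization, the known explanation is an attracting oscillation (Chen and Bruna, 2023; Ghosh et al., 2025; MacDonald and Vidal, 2026).

Moon (2026) made this picture global for rank-1 factorization. His nested quadratic certificates confine the trajectory and, for $1<\eta\sigma_1<\sqrt5-1$, lead almost every certified initialization to a period-2 orbit. For rank-1 *approximation* of an isotropic signal, however, his argument stops at $\eta\sigma_1=1$. Every post-critical trajectory that he tested in this model escaped, and he left the divergence as an empirical observation.

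We show that this observation reflects a general phenomenon.

- **Large square targets (Theorem 1).** Suppose the targets have bounded norm and a limiting spectrum with edge $\sigma_+$, and let $1<\eta\sigma_+\le1.31$. From Gaussian initialization with any common scale for the two factors, GD blows up with high probability at every rank $r\le cn$. Without outliers, no bounded regime adjoins the stability threshold.
- **Fixed dimension (Theorem 2).** At rank one and for vanishing random initialization, GD tolerates one singular value above $1/\eta$ but not two. We prove this for $1<\eta\sigma_1<3/\sqrt2-1$, apart from finitely many step sizes. For Moon's isotropic-signal model it holds on the whole interval $1<\eta\sigma_1<\sqrt5-1$.
- **Limits of the phenomenon (Proposition 1).** For the identity target at rank one, bounded behavior returns at certain step sizes just below $1.6$.

Instability of the minimizers does not by itself imply divergence, since cycles and chaotic sets might trap the trajectory. We exclude all of these through a recursion for the spectral measure of the iterate. A sum-of-squares identity caps every local maximum of its mass. A bounded orbit must then concentrate at the two ends of the spectrum, where its oscillation is too small to keep both ends from growing. Appendix D discusses related work.

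## 2 Preliminaries

Matrix norms are operator norms unless marked otherwise. A trajectory **blows up** if $\mathcal R(A_t,B_t)\to\infty$.

### 2.1 Spectral form of gradient descent

Replacing $(A,B,X)$ by $(\sqrt\eta A,\sqrt\eta B,\eta X)$ reduces to $\eta=1$. We use this normalization except in the introduction, Section 3 and the discussion sections. Put

$$
W=\begin{pmatrix}A\\B\end{pmatrix},\qquad H=\begin{pmatrix}0&X^\top\\X&0\end{pmatrix},\qquad J=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix}.
$$

Then $HJ=-JH$, the nonzero eigenvalues of $H$ are the nonzero $\pm\sigma_i$, and

$$
\mathrm{GD}(W)=(I+H)W-\tfrac12W(W^\top W)+\tfrac12JW(W^\top JW).\tag{1}
$$

For $r=1$ we write $x$ for $W$, and set $s=\|x\|^2/2$ and $d=x^\top Jx/2$. The update becomes

$$
x^+=(I+H-s+dJ)\,x.\tag{2}
$$

### 2.2 An escape region

**Lemma 1.** Let $\|X\|\le K$ and write $h=\|BA^\top\|$. There is $h_0\ge3$, depending only on $K$, such that the open set

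$$
\mathcal E=\{(A,B):\ h>h_0,\ \|A\|^2+\|B\|^2<h^{3/2}\}
$$

is forward invariant, and $h^+\ge h^3/2$ on $\mathcal E$.

*Proof.* With $Y=BA^\top$ and $R=Y-X$, we have $A^+=A-R^\top B$ and $B^+=B-RA$. Hence

$$
Y^+=Y-BB^\top R-RAA^\top+RY^\top R.
$$

Since $\|YY^\top Y\|=h^3$, on $\mathcal E$ we obtain $h^+=h^3+O_K(h^{5/2})$ and $\|A^+\|^2+\|B^+\|^2=O_K(h^{7/2})$. Take $h_0$ large. ∎

### 2.3 Recent results on rank-1 factorization

For $\theta>1$ we use the notation

$$
k=1+\theta,\qquad \zeta=\sqrt{\theta^2-1},\qquad f(s)=s(k-s)^2.
$$

The map $f$ describes Eq. (2) on the $\theta$-eigenspace of $H$. It increases on $[0,k/3]$ to $f_{\max}=4k^3/27$, and decreases on $[k/3,k]$. With $u=k-s$, expansion gives

$$
f(f(s))=s\,\bigl[1-(1-su)(1-u^2)\bigr]^2.\tag{3}
$$

We use the following results of Moon (2026).

**(M1)** (His Appendix G.) Let $1<\theta<\sqrt5-1$. The roots $s_-<s_+$ of $s^2-ks+1$ form a 2-cycle of $f$ with multiplier in $(-1,1)$. Every orbit in $[0,2\theta]$ converges to this cycle or to one of the repelling fixed points $0,\theta$.

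**(M2)** (His Appendices B and F, the latter based on Hirsch et al., 1977.) For $r=1$, preimages of Lebesgue-null sets under GD are null. If a $C^1$ map has an eigenvalue of modulus greater than one at a fixed point, then the points whose orbits stay in a sufficiently small neighborhood of it form a null set.

## 3 Post-Critical Gradient Descent Dynamics

### 3.1 Large targets with arbitrary spectrum

**Theorem 1.** Let $X_n\in\mathbb R^{n\times n}$ satisfy $\sup_n\|X_n\|<\infty$. Suppose that their empirical singular value distributions converge weakly to $\mu$, and put $\sigma_+=\max\operatorname{supp}\mu$. Fix $\alpha>0$, and let $A_0,B_0\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,\alpha/n)$ entries. Assume that either

(a) $1<\eta\sigma_+\le1.31$, or

(b) $\mu$ dominates a positive multiple of Lebesgue measure on $[\frac1{2\eta},\frac5{3\eta}]$.

Then there are $c>0$, $T$ and $n_0$ such that, for all $n\ge n_0$ and $1\le r\le cn$, with probability at least $1-e^{-cn}$,

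$$
\eta\,\|B_tA_t^\top\|\ge2^{3^{t-T}}\qquad\text{for all }t\ge T.
$$

The proof is in Section 4 and Appendix A. Case (a) needs no regularity of $\mu$ and allows $o(n)$ outliers. Its interval contains the entire principal period-doubling cascade of $f$, which accumulates numerically at $\theta\approx1.3023$ (Hofmann, 2026).

**Remark 1 (Gaussian targets).** Let $X_n$ have independent $\mathcal N(0,1/n)$ entries, independent of the initialization. Then $\mu$ is the quarter-circle law and $\sigma_1\to\sigma_+=2$. The theorem gives blow-up with probability tending to one whenever $\eta\sigma_+\in(1,1.31]\cup(5/3,\infty)$.

### 3.2 Rank-1 approximation in fixed dimension

**Theorem 2.** Let $r=1$, $X\in\mathbb R^{m\times n}$ with $m,n\ge2$, and $1<\eta\sigma_1<\sqrt5-1$. Initialize at $\varepsilon\xi$, where the random vector $\xi\in\mathbb R^{n+m}$ has a density. The following statements hold with probability tending to one as $\varepsilon\downarrow0$.

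(1) If $\eta\sigma_2<1$, the trajectory converges to a balanced period-2 orbit.

(2) Suppose $\eta\sigma_2>1$. Suppose also that all nonzero singular values are equal, or that $\eta\sigma_1<3/\sqrt2-1$ and no singular value equals $1/\eta$. Then the trajectory blows up.

The proof is in Appendix B. The case of equal singular values establishes the divergence observed by Moon, in the limit of small initialization and on the interval where his factorization model has period 2.

### 3.3 The endpoints of the step-size range

The lower endpoint in Theorem 1(a) cannot be improved in general. For $X_n=\operatorname{diag}(I_{n-1},0)$, $r=1$ and $\eta<1$, Moon (2026, Theorem 3) proves almost-everywhere convergence to the minimizer set on an explicit ellipsoid. It contains a ball about the origin whose radius is independent of $n$. For small $\alpha$, this model therefore passes directly from convergence to blow-up at $\eta=1$.

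Some upper restriction is also necessary.

**Proposition 1.** Let $X_n=I_n$ and $r=1$. There are step sizes $\eta$ below and arbitrarily close to $3\sqrt3/2-1\approx1.598$ with the following property. For some arbitrarily small values of $\alpha$, the initialization of Theorem 1 has a bounded trajectory with probability tending to one as $n\to\infty$.

The proof is in Appendix C.

## 4 The Spectral Recursion

As long as $d=0$, Eq. (2) multiplies the $\lambda$-eigencomponent $x_\lambda$ of $x$ by $1+\lambda-s$. The measure $\nu=\frac12\sum_\lambda\|x_\lambda\|^2\delta_\lambda$ then evolves by

$$
\nu_{t+1}(d\lambda)=(\lambda-z_t)^2\,\nu_t(d\lambda),\qquad s_t=\nu_t(\mathbb R),\qquad z_t=s_t-1\ge-1.\tag{4}
$$

Appendix A shows that the same recursion governs large Gaussian factors. Throughout, $\nu_0$ is a finite measure on $[-\theta,\theta]$ with $\theta>1$. If $z_t>\theta+1$, then $s_{t+1}\ge(z_t-\theta)^2s_t$. Thus $(s_t)$ is either bounded or tends to infinity.

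### 4.1 A ceiling on peaks

Call $t+1$ a **peak** if $s_t<s_{t+1}\ge s_{t+2}$, and put $g_t=\int(\lambda-z_t)\,d\nu_t$.

**Lemma 2.** If $t+1$ is a peak, then $g_t\ge\frac12$. Moreover, $s_{t+1}\le f(s_t)$ if $z_t\le0$, and $z_{t+1}\le\zeta^2+\zeta^4/4$ if $z_t\ge0$.

*Proof.* Let $\Delta_t=s_{t+1}-s_t$. Since $\lambda-z_{t+1}=\lambda-z_t-\Delta_t$,

$$
0\le\int\bigl[(\lambda-z_t)(\lambda-z_{t+1})-1\bigr]^2d\nu_t=\Delta_{t+1}-(1-2g_t)\Delta_t.
$$

At a peak $\Delta_t>0\ge\Delta_{t+1}$, so $g_t\ge\frac12$.

Write $z=z_t$. If $z\le0$, then $|\lambda-z|\le\theta-z$, which gives the first bound. If $z\ge0$, integrate $(\lambda-z)^2=\lambda^2-z^2-2z(\lambda-z)$ to obtain

$$
s_{t+1}\le(\theta^2-z^2)(1+z)-z=\theta^2+\zeta^2z-z^2-z^3\le1+\zeta^2+\zeta^4/4.\qquad∎
$$

### 4.2 Absence of bounded orbits

**Proposition 2.** Let $1<\theta\le1.31$ and $\pm\theta\in\operatorname{supp}\nu_0$. Suppose that $s_0<2$ or $\int\lambda\,d\nu_0=0$. Then $s_t\to\infty$.

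*Proof.* Suppose that $(s_t)$ is bounded.

**Step 1. Confinement of $z_t$.** By Lemma 2, the value of $z$ at any peak is at most

$$
\bar z:=\max\{f_{\max}-1,\ \zeta^2+\zeta^4/4\}.
$$

Since $\zeta<0.847$, we have $\zeta^2+\zeta^4/4<\zeta$. The function $f_{\max}-1-\zeta$ is convex in $\theta$ and negative at $\theta=1.04$ and $\theta=1.31$. Together with direct evaluation for $\theta\le1.04$, this gives

$$
\bar z<\zeta\ \ \text{if }\theta\ge1.04,\qquad \bar z=f_{\max}-1<0.26\ \ \text{if }\theta\le1.04.\tag{5}
$$

In both cases $\bar z<0.85$ and $1/k<\theta-\bar z<1$. Here we use $\theta-\zeta=1/(\theta+\zeta)$ and $\bar z\ge\zeta^2>\theta-1$.

The point $-\theta$ never leaves the support, because $z_t\ge-1$. We claim that $z_t<1$ for all $t$. Otherwise some strictly increasing step ends at a value $z\ge1$. When $z_0\ge1$, this holds because $s_1=\int\lambda^2d\nu_0+z_0^2s_0>s_0$. No peak is that high, so $z_t$ increases from then on, and the mass near $-\theta$ grows geometrically. This proves the claim. In particular, $\theta$ also stays in the support.

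If $z_t$ converged, one of $\pm\theta$ would be at distance greater than one from the limit, and the mass near it would again grow geometrically. Hence $z_t$ is not eventually monotone, and there are infinitely many peaks. After discarding finitely many steps, we may assume

$$
z_t\in Z:=[-1,\bar z]\qquad\text{for all }t.
$$

**Step 2. Removal of most of the interior spectrum.** Call $\lambda$ *transient* if it has a neighborhood $U$ with $\nu_t(U)\to0$. Write $p_t(\lambda)=\prod_{j<t}(\lambda-z_j)$, so that $\nu_t=p_t^2\nu_0$. Suppose that, for some $\lambda'\in\{\pm\theta\}$ and $\beta\in[0,1)$,

$$
|\lambda-z|<|\lambda'-z|^\beta\qquad\text{on }Z.\tag{6}
$$

By compactness there are $\varrho<1$ and neighborhoods $U\ni\lambda$, $V\ni\lambda'$ such that

$$
\sup_Up_t^2\le\varrho^t\bigl(\inf_Vp_t^2\bigr)^\beta\le\varrho^t\bigl(s_t/\nu_0(V)\bigr)^\beta.
$$

Thus $\lambda$ is transient. The left side of Eq. (6) is convex in $z$ and the right side is concave, so only the endpoints of $Z$ need checking.

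- For $0\le\lambda<\theta$, take $\lambda'=\theta$ and $\beta$ slightly above $\log(1+\lambda)/\log k$. This settles $z=-1$. If $\lambda\ge\bar z$, then $\lambda-\bar z<\theta-\bar z\le(\theta-\bar z)^\beta$. If $\lambda<\bar z$, then $\bar z-\lambda<1/(1+\lambda)$, while $(\theta-\bar z)^\beta\ge k^{-\beta}$, and $k^{-\beta}$ is arbitrarily close to $1/(1+\lambda)$.
- For $-\theta<\lambda\le\theta-2$, take $\lambda'=-\theta$ and $\beta$ slightly below $1$. Indeed, $|\lambda+1|\le\theta-1<(\theta-1)^\beta$ and $\bar z-\lambda<\theta+\bar z$.
- For $-0.15\le\lambda<0$, take $\beta=0$.

Split the mass as

$$
P_t=\nu_t([0,\theta]),\qquad N_t=\nu_t((\theta-2,0)),\qquad Q_t=\nu_t([-\theta,\theta-2]).
$$

The first two cases show that $P_t$ concentrates at $\theta$ and $Q_t$ at $-\theta$. Therefore

$$
P_{t+1}=(\theta-z_t)^2P_t+o(1),\qquad Q_{t+1}=(\theta+z_t)^2Q_t+o(1).\tag{7}
$$

Since $\theta+z_t\ge\theta-1+Q_t$, the second relation forces $\limsup Q_t\le2-\theta$.

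**Step 3. Removal of the remaining interval.** Let $0.15\le y<2-\theta$. We claim that, for some $\gamma\in(0,1]$,

$$
|z+y|\,(\theta-z)^\gamma<1\qquad\text{on }Z.\tag{8}
$$

The maxima of the left side on $[-1,-y]$ and on $[-y,\theta]$ are, respectively,

$$
k^\gamma(1-y)\qquad\text{and}\qquad\gamma^\gamma\Bigl(\frac{\theta+y}{1+\gamma}\Bigr)^{1+\gamma}.
$$

For $\theta\le1.31$, evaluation at the interval endpoints shows that both are below one with the following choices.

| $y$ | $[0.15,0.23]$ | $[0.23,0.4]$ | $[0.4,0.6]$ | $[0.6,2-\theta)$ |
|---|---|---|---|---|
| $\gamma$ | $0.19$ | $0.3$ | $0.6$ | $1$ |

As in Step 2, Eq. (8) gives neighborhoods $U\ni-y$ and $V\ni\theta$ with $\nu_t(U)\nu_t(V)^\gamma\to0$. The other points of $[\theta-2,0]$ are transient. A finite cover of this interval yields $N_tP_t\to0$.

We always have $N_{t+1}\le4N_t$. An increase $N_{t+1}>N_t$ requires $z_t>\theta-1$, and hence

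$$
N_t+P_t>\theta-Q_t\ge2(\theta-1)-o(1).
$$

Fix $0<\epsilon<\theta-1$. If $N_t\le\epsilon$ and $N$ increases, then $P_t\ge\theta-1-o(1)$, so $N_t=o(1)$. Thus, for large $t$, $N_t\le\epsilon$ implies $N_{t+1}\le\epsilon$.

It follows that either $N_t\to0$ or $\liminf N_t>0$. In the second case $P_t\to0$, and

$$
g_t\le\theta P_t-z_t(1+z_t)\le\tfrac14+o(1).
$$

By Lemma 2, this is incompatible with infinitely many peaks. Hence $N_t\to0$, and Eq. (7) gives

$$
s_{t+1}=(\theta^2+z_t^2)s_t-2\theta z_t(P_t-Q_t)+o(1).\tag{9}
$$

**Step 4. A floor for the oscillation.** We show that, at late times, $s_t$ increases whenever $z_t<0$.

First, late peaks have $z\ge0$. At a peak $t+1$ we have $\frac12\le g_t=\theta(P_t-Q_t)-z_ts_t+o(1)$, so $P_t-Q_t\ge\frac1{4\theta}-o(1)$. If $z_{t+1}<0$, then also $z_t<0$, and by Eq. (7) the same lower bound holds for $P_{t+1}-Q_{t+1}$. Eq. (9) then gives $s_{t+2}\ge\theta^2s_{t+1}-o(1)>s_{t+1}$, a contradiction.

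Second, $z_t\ge0>z_{t+1}$ implies $s_{t+2}>s_{t+1}$ for large $t$. To prove this, put $\rho=(\theta+\zeta)^2=(\theta+\zeta)/(\theta-\zeta)$. We need the inequality

$$
\frac{(\theta-z)^{-2}+\rho(\theta+z)^{-2}}{1+\rho}\le1+z\qquad(0\le z\le\bar z).\tag{10}
$$

If $z\le\zeta$, set $v=(\theta+z)^2\in[1,\rho]$. The numerator is then at most $v+\rho/v\le1+\rho$. Otherwise $z<0.26$ by Eq. (5), and the left side is at most $\frac12[(1-z)^{-2}+(1+z)^{-2}]$. This convex function is at most $1+z$ at both $0$ and $0.26$, which proves Eq. (10).

Suppose the second assertion fails along a subsequence. Pass to limits of the quantities at times $t,t+1,t+2$, written with zero, one and two primes. Then $z\ge0\ge z'$, $s'\ge f(s)>0$ and $s''\le s'$. By Eq. (9),

$$
2\theta|z'|(Q'-P')\ge(\zeta^2+z'^2)s'.
$$

Thus $z'<0$ and $Q'-P'\ge(\zeta/\theta)s'$, that is, $Q'\ge\rho P'$. Eqs. (7) and (10) now give

$$
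s=\frac{P'}{(\theta-z)^2}+\frac{Q'}{(\theta+z)^2}\le s'(1+z)=s's.
$$

Hence $s'\ge1$, contradicting $z'<0$.

Every late excursion below $s=1$ therefore attains its minimum at its first term. That term is at least $f(s_t)-o(1)$, where $s_t\ge1$ is its predecessor. With $S=\limsup s_t\ge1$, we conclude that

$$
\liminf s_t\ge\min\{1,f(S)\}.\tag{11}
$$

**Step 5. Growth of the two ends.** We claim that $S<1+\zeta$. By Eq. (5), only $\theta\le1.04$ needs proof. Suppose $S\ge1+\zeta$ and put $u=k-S$. Then $0<u<1$ and $Su<\theta^2-(S-1)^2\le1$. Hence $f(S)<1$, and $f(f(S))<S$ by Eq. (3).

On the other hand, $S\le f_{\max}$. With $w=4k^2/27\in[\frac12,\frac23]$,

$$
f(S)\ge f(f_{\max})=\tfrac{27}4k\,w^2(1-w)^2\ge k/3.
$$

By Lemma 2, peaks of height close to $S$ come from $s_t<1$ and have height at most $f(s_t)$. Eq. (11) then gives $S\le f(f(S))$, a contradiction.

Finally,

$$
f(S)>f(1+\zeta)=(1+\zeta)\frac{\theta-\zeta}{\theta+\zeta}>1-\zeta.
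$$

Together with Eq. (11), this shows that $\limsup|z_t|<\zeta$. Thus $(\theta-z_t)(\theta+z_t)$ eventually exceeds a constant greater than one. For small neighborhoods $V_\pm$ of $\pm\theta$, the product $\nu_t(V_+)\nu_t(V_-)$ tends to infinity. This contradicts boundedness. ∎

### 4.3 Spectra with a density

**Proposition 3.** If $\nu_0$ is symmetric and dominates a positive multiple of Lebesgue measure on $[\frac12,\frac53]$, then $s_t\to\infty$.

*Proof.* Let $\omega$ be the arcsine distribution on this interval, and put $\Phi(z)=\exp\int\log|\lambda-z|\,d\omega$. The classical formula for its logarithmic potential gives $\Phi\ge7/24$ everywhere, and

$$
\Phi(z)=\tfrac14\Bigl(\sqrt{5/3-z}+\sqrt{1/2-z}\Bigr)^2\qquad(z\le\tfrac12).
$$

The function $(\frac53+z)^5\Phi(z)^3$ is log-concave on $[-1,\frac12]$. Its endpoint values are $(\frac23)^5(\frac{49}{24})^3>1.12$ and $(\frac{13}6)^5(\frac7{24})^3>1.18$. The latter is also a lower bound for $z\ge\frac12$. Hence, for some $b\in(1,\frac53)$, we have $(b+z)^5\Phi(z)^3\ge1.1$ for all $z\ge-1$.

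With $p_t$ as in Step 2, Jensen's inequality gives

$$
s_t\ge c_1\int p_t^2\,\frac{d\lambda}{d\omega}\,d\omega\ge c_2\prod_{j<t}\Phi(z_j)^2.
$$

The mass on $[-\frac53,-b]$ gives $s_t\ge c_3\prod_{j<t}(b+z_j)^2$. The constants are positive and independent of $t$, so $s_t^8\ge c_2^3c_3^5\,1.1^{2t}$. ∎

## 5 Conclusion

For large square targets without outliers, equally scaled Gaussian factors and rank at most $cn$, the stability threshold is followed immediately by an interval of blow-up. At rank one, in the range of Theorem 2, the period-2 regime ends when the second singular value reaches $1/\eta$. The failure of Moon's certificate in the isotropic-signal model thus reflects a real loss of confinement.

Several questions remain. We have not decided the interval $1.31<\eta\sigma_+\le5/3$ for Gaussian targets. Theorem 1 does not cover rectangular targets or unequal initial scales, which lead to a matrix-valued recursion. It would also be interesting to know whether $1/\sigma_{r+1}$ takes the place of $1/\sigma_2$ at rank $r$ in fixed dimension.

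## Appendix A. Proof of Theorem 1

Normalize to $\eta=1$, which replaces $\alpha$ by $\eta\alpha$ and rescales $\mu$. Let $\nu_0$ be $\alpha$ times the symmetrization of $\mu$. Proposition 2 or 3 gives $s_t\to\infty$. Let $h_0$ be as in Lemma 1 for $K=\sup_n\|X_n\|$, and fix $T$ with

$$
s_T-1>h_0,\qquad 2(s_T+1)<(s_T-1)^{3/2}.
$$

Put $p_t(\lambda)=\prod_{j<t}(\lambda-z_j)$ and $\widehat W_t=p_t(H)W_0$. For a unit vector $y\in\mathbb R^r$, the vector $W_0y$ has law $\mathcal N(0,\frac\alpha nI_{2n})$. Hence

$$
\mathbb E\,\tfrac12\|\widehat W_ty\|^2=\frac\alpha{2n}\operatorname{tr}p_t(H)^2\longrightarrow s_t,\qquad
\mathbb E\,y^\top\widehat W_t^\top J\widehat W_ty=\frac\alpha n\operatorname{tr}\bigl(Jp_t(H)^2\bigr)=0.
$$

The last equality holds because $X$ is square, so $\operatorname{tr}(JH^j)=0$ for every $j\ge0$.

Fix $\delta>0$. Both quantities are Gaussian quadratic forms whose matrices have bounded norm. By Bernstein's inequality, each deviates from its mean by more than $\delta/4$ with probability at most $2e^{-c'n}$. The unit sphere of $\mathbb R^r$ has a $\frac14$-net with at most $9^r$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin, 2018, Chapters 2 and 4).

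Consequently, for large $n$ and outside an event of probability at most $4(T+1)9^re^{-c'n}$,

$$
\bigl\|\tfrac12\widehat W_t^\top\widehat W_t-s_tI\bigr\|\le\delta,\qquad\bigl\|\tfrac12\widehat W_t^\top J\widehat W_t\bigr\|\le\delta\qquad(t\le T).
$$

For small $c$ and $r\le cn$, the exceptional probability is at most $e^{-cn}$.

On the good event, Eq. (1) gives $\|\mathrm{GD}(\widehat W_t)-\widehat W_{t+1}\|\le2\delta\|\widehat W_t\|$. The GD map is Lipschitz on operator-norm balls, with constants independent of $n$ and $r$. Induction yields $\|W_T-\widehat W_T\|\le C\delta$ for small $\delta$, with $C$ independent of $n,r,\delta$.

Choose $\delta$ so small that $A_T^\top A_T$ and $B_T^\top B_T$ are within distance one of $s_TI$. Then $\|B_TA_T^\top\|\ge s_T-1$ and $\|A_T\|^2+\|B_T\|^2\le2(s_T+1)$. Thus $(A_T,B_T)\in\mathcal E$, and iterating $h^+\ge h^3/2$ gives the stated bound. ∎

## Appendix B. Proof of Theorem 2

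Here $\theta=\sigma_1$. Let $E$ be the $\theta$-eigenspace of $H$, with orthogonal projection $\Pi$. The set $\mathcal C=\{x\in E:s(x)\in\{s_-,s_+\}\}$ consists of balanced period-2 orbits.

### B.1 Arrival near the cycle

On $E$, GD acts radially by $\varphi(v)=kv-v^3/2$. By the Koenigs–Poincaré theorem (Milnor, 2006, §8), there is a real entire function $\psi$ with $\psi(0)=0$, $\psi'(0)=1$ and $\psi(kv)=\varphi(\psi(v))$. For $y\in E$ put $\Psi(y)=\psi(\|y\|)y/\|y\|$, with $\Psi(0)=0$. Then $\Psi(ky)=\mathrm{GD}(\Psi(y))$.

**Lemma 3.** For any $\theta>1$, if $y_T\to y$, then $\mathrm{GD}^T(k^{-T}y_T)\to\Psi(\Pi y)$.

*Proof.* Replacing $y$ by $k^{-j}y$ and applying $\mathrm{GD}^j$ afterwards, we may assume that $y$ is small. We have $\mathrm{GD}(x)=(I+H)x+O(\|x\|^3)$ and $\|D\,\mathrm{GD}(x)\|\le k+O(\|x\|^2)$. By induction, the $t$-th iterate has norm at most $2k^{t-T}\|y_T\|$ for $t\le T$.

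The eigenvalues of $I+H$ on $E^\perp$ have modulus less than $k$. At $t=\lfloor T/2\rfloor$, the iterate therefore equals

$$
(I+H)^tk^{-T}y_T+O(k^{3(t-T)})=k^{t-T}(\Pi y+o(1))=\Psi(k^{t-T}\Pi y)+o(k^{t-T}).
$$

The remaining steps expand this error by at most a constant times $k^{T-t}$. ∎

Given any sequence $\varepsilon\downarrow0$, pass to a subsequence and integers $T$ with $\varepsilon k^T\to\tau\in[1,k]$. Then $\mathrm{GD}^T(\varepsilon\xi)\to\Psi(\tau\Pi\xi)$.

An orbit of $f$ can converge to a repelling fixed point only by landing on it. By (M1), the orbit of $\Psi(\tau\Pi\xi)$ therefore approaches $\mathcal C$ for all but countably many values of $\|\Pi\xi\|$, hence almost surely. Continuity and dominated convergence give

$$
\Pr(\text{the orbit of }\varepsilon\xi\text{ visits }\mathcal U)\to1\qquad\text{for every neighborhood }\mathcal U\text{ of }\mathcal C.\tag{12}
$$

### B.2 An attracting balanced slice

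In every case of the theorem, $-1$ is not an eigenvalue of $H$. Let $F$ be the sum of the eigenspaces with eigenvalue below $-1$; it contains $JE$. Let $\Pi'$ be the orthogonal projection onto $(E\oplus F)^\perp$, and define

$$
\mathsf n(x)=(d(x),\Pi'x),\qquad\mathcal V=\{x:\mathsf n(x)=0\}.
$$

From Eq. (2) and $HJ=-JH$,

$$
\begin{aligned}
\Pi'x^+&=(I+H-s)\Pi'x+d\,\Pi'Jx,\\
d^+&=d\bigl[(1-s)^2-\theta^2+x^\top(I+H-s)x+d^2\bigr]+\tfrac12x^\top J(\theta^2-H^2)x.
\end{aligned}
$$

The last term pairs the eigencomponents $\lambda$ and $-\lambda$ with $|\lambda|<\theta$, at least one of which lies in the range of $\Pi'$. Hence $\mathcal V$ is invariant, and Eq. (4) holds on it.

Near $\mathcal C$, up to errors $O(\operatorname{dist}(x,\mathcal C)\|\mathsf n(x)\|)$, one step multiplies $d$ by $1-(\theta-s_\pm)^2$ and the $\lambda$-component of $\Pi'x$ by $1+\lambda-s_\pm$. Since $s_-+s_+=k$ and $s_-s_+=1$, the two-step multipliers are

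$$
3-2\theta\qquad\text{and}\qquad1-(1+\lambda)(\theta-\lambda).\tag{13}
$$

For $-1<\lambda<\theta$, both lie in $(-1,1)$. Thus $\mathrm{GD}^2$ contracts $\|\mathsf n\|$ uniformly near $\mathcal C$.

If $\sigma_2<1$, then $E$ is a line and $F=JE$. The coordinates $\mathsf n$ account for all directions transverse to $E$, so by (M1) the two cycles in $\mathcal C$ are attracting. Eq. (12) proves assertion (1).

### B.3 Blow-up on the slice

**Lemma 4.** Under the hypotheses of assertion (2), every $x\in\mathcal V\setminus E$ sufficiently close to $\mathcal C$ has $s_t\to\infty$.

*Proof.* If all nonzero singular values are equal, apply Proposition 2, noting that $s_+<2$.

Otherwise $k^2<9/2$, so $k/3<s_-<1<s_+<\sqrt2$. Let $P$ and $Q$ be the masses on $E$ and $F$. For some fixed $\epsilon>0$, each step has the form

$$
P^+=u^2P,\qquad Q^+=w^2Q,\qquad u=k-s,\qquad s+\epsilon\le w\le s+\theta-1.
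$$

On $[s_-,s_+]$ we have $us\ge1$. Also $s^2+s^{-2}\le2s$ on $[1,\sqrt2]$, with equality only at $1$. Choose $b$ slightly above $s_+$ and put $\mathcal I=[f(b),b]$. Continuity and Eq. (3) give

$$
f(\mathcal I)\subseteq\mathcal I,\qquad u(s+\epsilon)>1\ \text{ on }\mathcal I,\qquad u^{-2}+s^{-2}\le2s\ \text{ on }[1,b].
$$

Let $\mathcal G$ consist of the states with $s\in\mathcal I$ for which $P\ge Q$ or $s\ge1$. It contains all points of $\mathcal V$ near $\mathcal C$. Consider a step from $\mathcal G$.

If $s<1$, then $u>w$ and $P\ge Q$. Hence $P^+\ge Q^+$ and

$$
s\le uws\le\tfrac12(u^2+w^2)s\le s^+\le f(s).
$$

The new state is in $\mathcal G$.

If $s\ge1$, then $w>1$ and $s^+\ge\min\{s,f(s)\}\ge f(b)$. Suppose that $s^+<1$ and $Q^+>P^+$. Then $u<1$, and

$$
s=P^+/u^2+Q^+/w^2\le\tfrac12(u^{-2}+s^{-2})s^+\le ss^+,
$$

a contradiction.

The only possible exit from $\mathcal G$ is therefore a step from $s\ge1$ to $s^+>b$. Such an exit must occur, because $PQ>0$ grows geometrically in $\mathcal G$. Since $\theta-1<0.122$,

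$$
\zeta^2+\zeta^4/4\le2.3(\theta-1)<\sqrt{\theta-1}\le s_+-1.
$$

Lemma 2 now excludes any further peak. Thus $s_t>b>1$ from the exit onward, and $Q_t\to\infty$. ∎

### B.4 Lift to the full dynamics

Choose a small compact neighborhood $\mathcal U_0$ of $\mathcal C$ on which Lemma 4 and the contraction of $\mathsf n$ hold. By (M1), we may also require that every infinite backward orbit in $E\cap\mathcal U_0$ lies in $\mathcal C$.

We claim that $\mathcal C$ has a neighborhood $\mathcal U$ from which every orbit either stays in $\mathcal U_0$ or blows up. Otherwise there are orbits starting arbitrarily close to $\mathcal C$ that leave $\mathcal U_0$ without blowing up. Their exit times tend to infinity. By a diagonal argument, a subsequence of their exit points converges to a point $y\notin\operatorname{int}\mathcal U_0$ that has an infinite backward orbit in $\mathcal U_0$.

Contraction of $\mathsf n$ places this backward orbit in $\mathcal V$. It is not contained in $E$, because $y\notin\mathcal C$. By Lemma 4, the forward orbit of $y$ has $\|A_t\|=\|B_t\|\to\infty$, so it enters the open set $\mathcal E$. The orbits of nearby points do the same. This contradiction proves the claim.

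It remains to show that, for small $\mathcal U_0$, the points whose orbits stay in $\mathcal U_0$ form a null set.

If $\sigma_1>\sigma_2$, then $\mathcal C$ consists of four fixed points of $\mathrm{GD}^2$. The computation in Eq. (13), with $\lambda=-\sigma_2$, gives each the eigenvalue $1+(\sigma_2-1)(\theta+\sigma_2)>1$. Hence (M2) applies.

If $\sigma_1=\sigma_2$, let $a_i,b_i$ be the coordinates of the factors along two orthonormal top singular pairs. One step multiplies $a_1b_2-a_2b_1$ by $(1-\|A\|^2)(1-\|B\|^2)-\theta^2$. On $\mathcal C$ this factor has modulus $(k-s_\pm)(s_\pm+\theta-1)>1$. An orbit staying in $\mathcal U_0$ must therefore lie in the null set $\{a_1b_2=a_2b_1\}$.

By (M2), the orbit of $\varepsilon\xi$ almost surely avoids these null sets. Eq. (12) and the claim prove assertion (2). ∎

## Appendix C. Proof of Proposition 1

After normalization, $X=\theta I$. Let $P,Q$ be the masses on the eigenspaces $\pm\theta$, and put $s=P+Q$, $u=k-s$ and $w=s+\theta-1$. Eq. (2) gives a closed system that does not depend on $n$:

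$$
\begin{aligned}
P^+&=u^2P+d^2(u+Q),\\
Q^+&=w^2Q+d^2(P-w),\\
d^+&=d\,(2uP-2wQ-uw+d^2).
\end{aligned}
$$

On the axis $Q=d=0$, its Jacobian is triangular, with diagonal entries $f'(s)$, $w^2$ and $u(s+1-\theta)$.

Put $k_*=3\sqrt3/2$. The value $f(f(k/3))$ is positive for $2<k<k_*$ and vanishes at $k_*$. Let $c_j(k)>0$ be the $j$-th preimage of $k/3$ under the branch of $f$ on $[0,k/3]$. It is continuous in $k$ and at most $(3/4)^{2j}$. For any $k'\in(2,k_*)$ and all large $j$, the intermediate value theorem gives $k\in(k',k_*)$ with $f(f(k/3))=c_j(k)$.

For this $k$, the critical point has period $j+2$, so the first multiplier of its cycle is zero. The product of $u$ over the cycle is one. All but a bounded number of its points satisfy $s<0.1$, where $w<0.7$ and $|s+1-\theta|<0.6$. The other two multipliers therefore tend to zero as $j\to\infty$. For large $j$ the cycle is attracting in $\mathbb R^3$.

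Fix such a $k$, and a vector $\xi$ in dimension $n=2$ with $(P,Q,d)=(\frac12,\frac12,0)$. Choose $\tau>0$ so that $s(\Psi(\tau\Pi\xi))$ equals some $c_i(k)$. By Lemma 3, the point $(\frac\alpha2,\frac\alpha2,0)$ with $\alpha=\tau^2k^{-2T}$ lies in the open basin of the cycle for all large $T$. Under Gaussian initialization, $(P,Q,d)$ converges in probability to this point as $n\to\infty$. ∎

## Appendix D. Relation to prior work on large-step matrix factorization

**Convergence and non-convergence.** Wang et al. (2022) proved large-step convergence and balancing for isotropic rank-1 approximation. Moon (2026) reached the stability threshold for the isotropic-signal model and reported the numerical divergence that motivates this paper. Above the threshold, the results of Ahn et al. (2022) and Crăciun and Ghoshdastidar (2024) exclude convergence to unstable stationary points. They leave bounded oscillation possible, whereas Theorems 1 and 2(2) exclude it in their settings.

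**Divergence in the scalar model.** Liang and Montúfar (2026) determined the convergence region for scalar targets, and treated matrix problems on subspaces where the dynamics decouple. For $\eta\sigma<2$, scalar divergence requires an initialization outside an ellipsoid around the origin. The blow-up proved here occurs at arbitrarily small scales and comes from the interaction of different singular directions.

**Bounded post-critical dynamics.** Chen and Bruna (2023) proved period-2 convergence in scalar models and observed it for matrices. Ghosh et al. (2025) and Hofmann (2026) analyzed oscillations of singular modes in linear networks. MacDonald and Vidal (2026) proved local convergence to a period-2 orbit when the top Hessian eigenvalue is simple and the step size is close to critical. Theorem 2(1) is a result of the same kind, included to locate the switch at $1/\sigma_2$.

**Measure-valued recursions.** The description of a gradient method through a reweighted spectral measure goes back to Akaike (1959) and Forsythe (1968). Akaike showed that steepest descent with exact line search on a quadratic concentrates on the two extreme eigenvalues, and Steps 2 and 3 prove an analogous concentration. In that setting the measure is normalized and the shift is its mean. In Eq. (4), the shift is set by the total mass, and this feedback produces the blow-up.
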